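\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=.75in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\RP}{R_{\mathrm{PP}}}

\begin{document}
\title{Edge and tails of band truncations of the KMK transform\\ of the Poissonized Plancherel measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mean Kerov--Markov--Krein transform of a Poissonized Plancherel partition with parameter $n$ is a spectral measure of the Nazarov--Sklyanin matrix. We ask how many diagonals of this matrix are needed to reproduce it. Keeping $r$ diagonals on each side gives a probability measure which for $r=1$ is a Poisson mixture of Hermite zeros. We prove that its edge passes from a Gaussian smoothing of the semicircle to the Airy density, through a one-parameter family of limits at $r\asymp n^{1/6}$. We also consider the mass beyond $2+\delta$, for bounded $\delta$ at which the relevant rate is much larger than $\log n$. The Plancherel rate holds up to a sharp threshold $\delta\sim r/\sqrt n$. For $\delta\gg r/\sqrt n$ the rate is given by an equilibrium problem, and the tail exponent $3/2$ is replaced by $2$ when $r^2\delta\to0$ and by $5/2$ when $r^2\delta\to\infty$.
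\end{abstract}

\section{Introduction}
The Poissonized Plancherel measure PP$(n)$ gives a partition $\lambda$ the probability $e^{-n}n^{|\lambda|}(\dim\lambda/|\lambda|!)^2$. Its resemblance to the Gaussian Unitary Ensemble (GUE) is especially visible in the Kerov--Markov--Krein (KMK) transform, or transition measure,
\[
\mu_\lambda=\sum_{\square}\frac{\dim(\lambda\cup\square)}{(|\lambda|+1)\dim\lambda}\,\delta_{\mathrm{content}(\square)/\sqrt n}.
\]
The sum runs over the boxes that can be added to $\lambda$. The mean of $\mu_\lambda$ tends to the semicircle law on $[-2,2]$, and within $n^{-1/3}$ of an endpoint it follows the one point function of the Airy process.

Moll \cite{Moll15,Moll20} computes moments of $\mu_\lambda$ with a matrix introduced by Nazarov and Sklyanin \cite{NS}. We give this matrix a bandwidth $r\in\{1,2,\dots,\infty\}$. Let $V_1,V_2,\dots$ be indeterminates, put $V_{-m}=(m/n)\partial_{V_m}$, and for $i,j\ge0$ set
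\[
L_{ij}=\begin{cases}V_{j-i}&\text{if }1\le|j-i|\le r,\\0&\text{otherwise.}\end{cases}
\]
Let $\Pi=\exp(nV_1)$, and let $\phi$ be evaluation at $V_1=1$, $V_2=V_3=\dots=0$. We will see in section \ref{starSection} that there is a unique probability measure $\nu_{n,r}$ with
\begin{equation}\label{def}
\int s^k\,\d\nu_{n,r}(s)=\phi\left\{\Pi^{-1}(L^k)_{00}\Pi\right\},\qquad k\ge0,
\end{equation}
and that $\nu_{n,\infty}=\E\mu_\lambda$.

The reason to consider finite $r$ comes from a paper of Waters \cite{Waters}. He evaluated (\ref{def}) for $r=1$ in terms of rook placements, and found a fine structure like that of the GUE. His results are stated for $\E\mu_\lambda$, but the two measures differ. Although $\phi$ kills $V_m$ for $m\ge2$, the commutators $[V_{-m},V_m]$ still contribute, and the sixth moment is $5+8n^{-1}+n^{-2}$ for $r=1$ against $5+10n^{-1}+n^{-2}$ for $r=\infty$. In fact $\nu_{n,1}$ is a Poisson mixture of uniform measures on the zeros of Hermite polynomials.

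Every bandwidth gives the semicircle law as $n\to\infty$. How wide must the band be to give the Plancherel edge and the Plancherel tail, and what replaces them when it is narrower?

For $\ell>0$ let $\nu^{[\ell]}$ be $\ell^{-3/2}$ times the image of $\nu_{n,r}$ under $s\mapsto(s-2)/\ell$. Convergence of these measures will mean convergence of $\int e^{\tau x}\,\d\nu^{[\ell]}(x)$ for all $\tau>0$, which implies vague convergence.

\begin{theorem}\label{edgeThm}
Let $n\to\infty$ and $r=r(n)$.

(a) Suppose $r/n^{1/6}\to0$, and put $\sigma=\sqrt{r(r+1)/(2n)}$. Then $\nu^{[\sigma]}$ converges to the measure with density $\pi^{-1}\E\sqrt{(G-x)_+}$, where $G$ is a standard Gaussian.

(b) Suppose $r/n^{1/6}\to\rho\in[0,\infty]$. Then $\nu^{[n^{-1/3}]}$ converges to a measure $\Xi_\rho$. For finite $\rho$,
\begin{equation}\label{cross}
\int e^{\tau x}\,\d\Xi_\rho(x)=\frac{e^{\rho^2\tau^2/4}}{2\sqrt\pi\,\tau^{3/2}}\;
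\Prob\Big(\sum_i y_i\mathbf 1_{[t_i,t_i')}\le\mathbf e\ \text{ on }[0,\tau]\Big).
\end{equation}
Here $\mathbf e$ is a Brownian excursion of duration $\tau$ and variance parameter $2$, and the $(y_i,t_i,t_i')$ form an independent Poisson process of intensity $y\,\d y\,\d t\,\d t'$ on $0<y<\rho$, $0<t<t'<\tau$. The measure $\Xi_\infty$ has the Airy density $K_{\mathrm{Ai}}(x,x)$, and different values of $\rho$ give different measures.
\end{theorem}

In particular the Airy edge appears if and only if $r/n^{1/6}\to\infty$. To describe the tail, write
\[
R(\delta)=-\log\nu_{n,r}[2+\delta,\infty),\qquad \kappa(\theta)=2\cosh\theta-2,\qquad k_r(\theta)=\sum_{m=1}^r m\,e^{-m|\theta|},
\]
and define
\begin{align}
\RP(\delta)&=\sqrt n\int_{\mathbb R}(\delta-\kappa(\theta))_+\,\d\theta,\nonumber\\
J_r(\delta)&=\sup_f\left\{\int(\delta-\kappa)\,\d f-\frac12\iint k_r(\theta-\theta')\,\d f(\theta)\,\d f(\theta')\right\}\qquad(r<\infty).\label{J}
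\end{align}
The supremum is over finite positive measures on $\mathbb R$.

\begin{theorem}\label{tailThm}
Let $n\to\infty$ and $r=r(n)$, and let $\delta=\delta(n)>0$ be bounded.

(a) If $\limsup\sqrt n\,\delta/r<1$ and $\RP(\delta)\gg\log n$, then $R(\delta)\sim\RP(\delta)$.

(b) If $\liminf\sqrt n\,\delta/r>1$, then $\liminf R(\delta)/\RP(\delta)>1$.

(c) If $\sqrt n\,\delta/r\to\infty$ and $nJ_r(\delta)\gg\log n$, then $R(\delta)\sim nJ_r(\delta)$. Moreover
\begin{equation}\label{Jasy}
J_r(\delta)\sim\frac{\delta^2}{r(r+1)}\ \text{ if }r^2\delta\to0,\qquad
J_r(\delta)\sim\frac1{4r}\int_{\mathbb R}(\delta-\kappa(\theta))_+^2\,\d\theta\ \text{ if }r^2\delta\to\infty.
\end{equation}
\end{theorem}

In unscaled terms, $r$ diagonals reproduce the Plancherel rate up to content about $2\sqrt n+r$ and no further. For fixed $r$ and $\delta$ the rate has order $n$ instead of $\sqrt n$. For $\delta\to0$ we obtain the following table, in which each row applies when its right hand entry is much larger than $\log n$.
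\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|l}
\text{range}&\text{equivalent of }R(\delta)\\\hline
\limsup\sqrt n\,\delta/r<1&\frac43\sqrt n\,\delta^{3/2}\\
r/\sqrt n\ll\delta\ll r^{-2}&n\delta^2/(r(r+1))\\
\delta\gg\max(r/\sqrt n,\,r^{-2})&\frac4{15}\,n\,\delta^{5/2}/r
\end{array}
\]
We do not determine the exact rate when $\sqrt n\,\delta/r$ tends to a limit in $[1,\infty)$.

Section \ref{oldSection} recalls what is known for $r=\infty$. Sections \ref{starSection} and \ref{pathSection} describe $\nu_{n,r}$ by permutations and by lattice paths. Theorem \ref{edgeThm} is proved in section \ref{edgeSection}, and theorem \ref{tailThm} in sections \ref{toolSection}--\ref{varSection}.

\section{Edge and tail for the full matrix}\label{oldSection}
All of our calculations will be made with the Laplace transform
\[
Z(T)=Z_{n,r}(T)=\int e^{T(s-2)}\,\d\nu_{n,r}(s).
\]
For $\E\mu_\lambda$ it can be found from two known results. First, conditionally on $|\lambda|=N$, the $k$th moment of $\mu_\lambda$ has expectation $n^{-k/2}$ times the number of solutions of
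\begin{equation}\label{star}
(0\,a_1)(0\,a_2)\cdots(0\,a_k)=\mathrm{id},\qquad a_i\in\{1,\dots,N\}.
\end{equation}
This is Biane's formula \cite{Biane}. Second, the number of solutions in which the set of letters $a_i$ is a given set of size $j$ equals $\frac{k!}{(j+1)!}[t^k](2\sinh(t/2))^{2j}$. This is the case of the identity permutation in Goulden and Jackson \cite[Theorem 1.1]{GJ}; see also Lascoux and Thibon \cite{LT}. Since $\E\binom Nj=n^j/j!$, summing over $j$ gives
\begin{equation}\label{Zinf}
Z_{n,\infty}(T)=e^{-2T}\frac{I_1(2\widetilde T)}{\widetilde T}\le e^{2\widetilde T-2T},\qquad
\widetilde T=2\sqrt n\,\sinh\frac T{2\sqrt n},
\end{equation}
where $I_1$ is the modified Bessel function. Consequently
\begin{equation}\label{airy}
\lim_{n\to\infty}\sqrt n\,Z_{n,\infty}(\tau n^{1/3})=\frac{e^{\tau^3/12}}{2\sqrt\pi\,\tau^{3/2}}=\int e^{\tau x}K_{\mathrm{Ai}}(x,x)\,\d x.
\end{equation}
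For the last equality see \cite{Ok02}. The edge asymptotics of (\ref{star}) go back to Okounkov \cite{Ok00}. The function $\RP$ is the known upper tail rate of the first row of $\lambda$ \cite{Sep,DZ}. Thus the cases $r=\infty$ of our theorems are not new.

The closest work to our proof of theorem \ref{edgeThm} is that of Xu \cite{Xu}. He takes an edge limit of the full Nazarov--Sklyanin matrix for a class of Jack measures, and obtains nonnegative Brownian paths with pairs of opposite jumps. The series in section \ref{edgeSection} is, up to normalization, his one point functional at $\beta=2$ with a bound imposed on the jump sizes. Theorem \ref{edgeThm} may also be compared with Sodin's threshold $N^{5/6}$ for the edge of an $N\times N$ random band matrix \cite{Sodin}, although the models are different. We know of no earlier study of $\nu_{n,r}$ for $1<r<\infty$.

\section{Star transpositions and Hermite zeros}\label{starSection}
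Identify the $j$th coordinate vector with $w^j$, and put $p_m=\sqrt n\,V_m$. Then $L$ acts on polynomials in $w$ and the $p_m$ with $m\le r$. Declare the monomials $w^jp_\pi$ orthogonal, with squared norm $z_\pi=\prod_m m^{\pi(m)}\pi(m)!$, where $\pi(m)$ is the number of parts of $\pi$ equal to $m$. Let $S$ be multiplication by $w$. The adjoint of $p_m$ is $D_m=m\partial_{p_m}$, and
\begin{equation}\label{L}
\sqrt n\,L=\sum_{m\le r}\left(S^mD_m+S^{*m}p_m\right).
\end{equation}
So $L$ is symmetric, and it preserves the degree given by $\deg w=1$, $\deg p_m=m$.

Let $\Gamma_{N,r}$ be the graph whose vertices are the permutations of $\{0,\dots,N\}$ in which every cycle not containing $0$ has length at most $r$. Two vertices are adjacent if one is obtained from the other by left multiplication by some $(0\,a)$. Send a permutation to $w^jp_\pi/\sqrt{N!}$ if its cycle through $0$ has length $j+1$ and its other cycles have lengths $\pi$. There are $N!/z_\pi$ such permutations, so this map is an isometry on linear combinations invariant under relabelling $1,\dots,N$.

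We now apply the usual cut and join analysis, as in \cite{GJ}. For each $m\le j$, exactly one transposition $(0\,a)$ cuts an $m$-cycle off the cycle through $0$. Each other cycle of length $m$ is joined to it by $m$ transpositions. Hence the adjacency operator of $\Gamma_{N,r}$ corresponds to (\ref{L}) in degree $N$.

Expanding $\Pi$ in (\ref{def}) gives $\sum_N e^{-n}\frac{n^N}{N!}\,[p_1^N]L^kp_1^N$. We can therefore take $\nu_{n,r}$ to be the spectral measure of $\Gamma_{N,r}$ at the identity, scaled by $n^{-1/2}$ and averaged over a Poisson$(n)$ variable $N$. The degrees of $\Gamma_{N,r}$ are at most $N$, so $Z(T)$ is finite for all real $T$ and the moments determine the measure. By (\ref{star}) we have $\nu_{n,\infty}=\E\mu_\lambda$.

For $r=1$ the operator (\ref{L}) in degree $N$ is the Jacobi matrix with zero diagonal and off diagonal entries $\sqrt N,\sqrt{N-1},\dots,1$. Let $H_N$ be the monic Hermite polynomials, with $H_{N+1}=zH_N-NH_{N-1}$. The first diagonal entry of the resolvent is
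\[
\frac{H_N(z)}{H_{N+1}(z)}=\frac1{N+1}\,\frac{H_{N+1}'(z)}{H_{N+1}(z)},
\]
so the spectral measure is uniform on the zeros of $H_{N+1}$. This matrix is familiar as the $\beta=\infty$ limit of the tridiagonal Gaussian ensemble \cite{DE}. The dependence on $r$ is already visible for $N=2$. The hexagon $\Gamma_{2,\infty}$ has $22$ closed walks of length six at the identity, while the five vertex path $\Gamma_{2,1}$ has $18$.

\section{Lattice paths and paired jumps}\label{pathSection}
Conjugation by $\Pi$ replaces $V_{-1}$ by $V_{-1}+1$, and the substitution $V_1\mapsto V_1+1$ turns $\phi$ into evaluation at zero. Therefore
\begin{equation}\label{shift}
\int s^k\,\d\nu_{n,r}(s)=\left\langle1,(S+S^*+L)^k1\right\rangle.
\end{equation}
Expand the power and follow the exponent of $w$. It performs a nonnegative path from $0$ to $0$, in which $S$ and $S^*$ make unit steps. By the commutation relations, each factor $V_m$ (a jump down by $m$) must be paired with a later factor $V_{-m}$ (a jump up by $m$), and the pair has weight $m/n$. These are Moll's ribbon paths \cite{Moll20}, with pairs of size at most $r$.

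As an example we compute the first correction term. Let $c=c(x^2)$ be the Catalan generating function, so that $c-1=(xc)^2$. Nonnegative unit step paths from $0$ to $j$ have generating function $c(xc)^j$. If there is only one pair, changing its size from $1$ to $m$ raises the end of the first segment and the start of the last segment by $m-1$. From the value for $r=1$ in \cite[section 6]{Waters} we get
\[
[n^{-1}]\int\frac{\d\nu_{n,r}(s)}{1-xs}=\frac{c(c-1)^2}{(2-c)^3}\sum_{m\le r}m(c-1)^{m-1}
\]
as a power series in $x$. At $1/x=2+\delta$ we have $c-1\approx1-2\sqrt\delta$, so the sum saturates at $r\approx\delta^{-1/2}$. Taking $\delta=n^{-1/3}$ suggests the threshold in theorem \ref{edgeThm}.

For the proofs we pass to continuous time. A \emph{pair} will be a triple $(m,t,t')$ with $m$ an integer, $1\le m\le r$ and $0<t<t'<T$. Let $\omega$ be the measure $(m/n)\,\d t\,\d t'$ on pairs. A list of $g$ pairs defines a function $Q=\sum_i m_i\mathbf 1_{[t_i,t_i')}$. For a function $\xi$ on $[0,T]$ put
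\[
W(\xi)=\sum_{g\ge0}\frac1{g!}\,\omega^{\otimes g}\{Q\le\xi\text{ on }[0,T]\}.
\]
This increases with $\xi$ and with $r$. If $[0,T]$ is cut into intervals, then $W(\xi)$ is at least the product of the corresponding quantities for the intervals, because we may discard pairs that cross a cut.

Let $X$ be the walk started at $0$ which steps up and down at rate one each. Multiply (\ref{shift}) by $e^{-2T}T^k/k!$, and regard $T^k/k!$ as the volume of the ordered times of the $k$ factors. The factors $S$ and $S^*$ form a trajectory of $X$, whose density is $e^{-2T}$. The exponent of $w$ is $X-Q$. All terms are nonnegative, so we may sum over $k$ to obtain
\begin{equation}\label{FK}
Z(T)=\E\left[W(X);\,X_T=0\right].
\end{equation}
In particular $Z_{n,r}\le Z_{n,\infty}$. We will often use the identity
\begin{equation}\label{mgf}
\E\exp\int_0^T\theta\,\d X=\exp\int_0^T\kappa(\theta)\,\d t
\end{equation}
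for a bounded deterministic function $\theta(t)$.

Two bounds on $W$ follow from the same expansion. Let $\Lambda(h)$ be the norm of $\sqrt n\,L$ in degree $h$. For a nonnegative trajectory with $X_T=0$ and jump times $t_1<\dots<t_l$, we have $W(X)=\langle1,e^{(T-t_l)L}S_l\cdots S_1e^{t_1L}1\rangle$ with each $S_i\in\{S,S^*\}$. The degree at time $t$ is $X_t$, so
\begin{equation}\label{Wupper}
W(X)\le\exp\left(n^{-1/2}\int_0^T\Lambda(X_t)\,\d t\right).
\end{equation}
For a constant integer $h$ with $0\le h\le r$, on an interval of length $t$, we have
\begin{equation}\label{Wlower}
W(h)=\langle w^h,e^{tL}w^h\rangle\ge\frac{e^{th/\sqrt n}}{h+1}.
\end{equation}
Indeed $\Gamma_{h,r}$ is then $h$-regular, and $w^h$ is the normalized indicator of the $(h+1)$-cycles. These form a fraction $1/(h+1)$ of the vertices, and we keep only the contribution of the constant eigenvector.

\section{Calculation of the edge limits}\label{edgeSection}
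Here we prove theorem \ref{edgeThm}. The event that $X\ge0$ on $[0,T]$ and $X_T=0$ has probability
\[
q(T)=e^{-2T}I_1(2T)/T\sim(2\sqrt\pi\,T^{3/2})^{-1}.
\]
Write $\E^+$ for expectation conditioned on this event. By (\ref{FK}),
\begin{equation}\label{series}
\int e^{\tau x}\,\d\nu^{[\ell]}(x)=\ell^{-3/2}q(T)\sum_{g\ge0}z_g,\qquad T=\tau/\ell,\qquad z_g=\frac1{g!}\,\E^+\omega^{\otimes g}\{Q\le X\}.
\end{equation}
Under $\E^+$ the walk has $2k$ jumps with probability proportional to $T^{2k}/(k!(k+1)!)$. Thus $k/T\to1$ in probability, with bounded moments, as $T\to\infty$. Given $k$, the walk is a uniform Dyck path run at uniformly distributed ordered times. By Kaigh's invariance principle \cite{Kaigh}, $X_{Tt}/\sqrt{2T}$ converges in law to a standard Brownian excursion. All moments of $M/\sqrt T$ are bounded, where $M=\max X$, because the same holds for the height of a Dyck path divided by $\sqrt k$ \cite{FO}. We realize the convergence as almost sure uniform convergence.

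For part (a) take $\ell=\sigma$. The total mass of $\omega$ is $\sigma^2T^2/2=\tau^2/2$, and the hypothesis gives $r/\sqrt T\to0$. For fixed $g$ we have $Q\le gr=o(\sqrt T)$. The excursion is positive inside its time interval, so the proportion of lists of $g$ pairs with $Q\le X$ tends to one. Hence $z_g$ tends to its upper bound $(\tau^2/2)^g/g!$, and (\ref{series}) tends to $e^{\tau^2/2}/(2\sqrt\pi\,\tau^{3/2})$. This is the Laplace transform of the convolution of a standard Gaussian with $\pi^{-1}\sqrt{(-x)_+}\,\d x$.

For part (b) take $\ell=n^{-1/3}$, and divide times by $n^{1/3}$ and heights by $n^{1/6}$. Then $X$ converges to $\mathbf e$. The measure $\omega$ becomes the image of
\[
n^{-1/6}\lceil n^{1/6}y\rceil\,\d y\,\d t\,\d t',\qquad 0<y\le r/n^{1/6},
\]
under rounding $y$ up to a multiple of $n^{-1/6}$.

Fix $g\ge1$ triples $(y_i,t_i,t_i')$. The indicator of $Q\le X$ converges to that of $\sum y_i\mathbf 1_{[t_i,t_i')}\le\mathbf e$, unless the infimum of $\mathbf e-\sum y_i\mathbf 1_{[t_i,t_i')}$ over $\bigcup[t_i,t_i')$ is exactly zero. This infimum strictly decreases along each ray in the variables $y_i$, so the exceptional set is null. Only pairs with $m\le M$ contribute. This gives dominated convergence for each realization, and also the uniformly integrable bound $\omega^{\otimes g}\{Q\le X\}\le(T^2M^2/n)^g$. Therefore
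\[
z_g\longrightarrow z_g(\rho)=\frac1{g!}\,\E\int\mathbf 1\Big\{\sum_{i=1}^g y_i\mathbf 1_{[t_i,t_i')}\le\mathbf e\Big\}\prod_{i=1}^g y_i\,\d y_i\,\d t_i\,\d t_i',
\]
where $0<y_i<\rho$ and $0<t_i<t_i'<\tau$. The case $\rho=\infty$ is included.

To sum over $g$, keep $T$ fixed and replace $(n,r)$ by $(n/2,\infty)$. This multiplies $z_g$ by at least $2^g$, so
\[
z_g\le2^{-g}Z_{n/2,\infty}(T)/q(T)=O(2^{-g})
\]
uniformly in $n$, by (\ref{Zinf}). Hence (\ref{series}) tends to $(2\sqrt\pi\,\tau^{3/2})^{-1}\sum_g z_g(\rho)$. The continuity theorem for Laplace transforms, applied to the finite measures $e^x\nu^{[\ell]}(\d x)$, produces $\Xi_\rho$.

For finite $\rho$ the intensity has mass $\rho^2\tau^2/4$, and the series is (\ref{cross}). For $\rho=\infty$ the limit is the same for every admissible sequence $r(n)$, so we may take $r=\infty$ and use (\ref{airy}). Finally, all $z_g(\rho)$ are nondecreasing in $\rho$. The term $z_1(\rho)$ is strictly increasing, because the minimum of $\mathbf e$ on an interior interval has unbounded support. So the $\Xi_\rho$ are distinct. \qed

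\section{From Laplace transforms to tails}\label{toolSection}
From now on $\delta$ is bounded, and $C$ denotes constants depending only on its bound. Let $a>0$ solve $\kappa(a)=\delta$, so that $\sqrt\delta/C\le a\le\sqrt\delta$. We write $v=T\delta$. The first lemma is a version of the G\"artner--Ellis argument.

\begin{lemma}\label{taub}
Let $T$ and $P$ depend on $n$, with $v\to\infty$. Suppose that

(i) $\log Z((1+\eta)T)\le P+\eta v+C\eta^2v$ for $|\eta|\le1$;

(ii) $\log Z((1+2\epsilon)T)\ge P-C\epsilon v$ for each fixed $\epsilon\in(0,1/4)$ and all large $n$.

\noindent Then $R(\delta)\ge v-P$, and $R((1-\gamma)\delta)\le v-P+\gamma v+o(v)$ for each fixed $\gamma\in(0,1)$.
\end{lemma}

\begin{proof}
The first claim is Markov's inequality. By convexity of $\log Z$ and (i) at $\eta=1$,
\[
\log Z((1+2\epsilon)T)-P\le(1-2\epsilon)(\log Z(T)-P)+2\epsilon(1+C)v.
\]
So (ii) gives $\log Z(T)\ge P-o(v)$. By (i) at $\pm\eta$, the region $|s-2-\delta|>\gamma\delta$ contributes at most $2\exp(P-\eta\gamma v+C\eta^2v)$ to $Z(T)$. This is negligible for small fixed $\eta>0$. On the remaining region the integrand is at most $e^{(1+\gamma)v}$, which gives the second claim.
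\end{proof}

In both applications, $v-P$ will be the value $R_*(\delta)$ of a convex function having $T$ as a subgradient at $\delta$, and we will have $v\le3R_*(\delta)$. The hypotheses will also remain true at $\delta'=\delta/(1-\gamma)$ for small fixed $\gamma$. Applying the lemma at $\delta'$, and using convexity, gives
\[
R(\delta)\le(1+3\gamma+o(1))R_*(\delta'),\qquad R_*(\delta)\ge(1-3\gamma)R_*(\delta').
\]
Letting $\gamma\to0$, we see that (i) and (ii) then imply
\begin{equation}\label{concl}
R(\delta)\sim R_*(\delta).
\end{equation}

We will check (ii) by forcing the walk to follow a given curve.

\begin{lemma}\label{walk}
Suppose $v\gg\log n$ and $T\le n^2$. Let $\theta:[0,T]\to[-a,a]$ be measurable, and suppose that $\xi(t)=\int_0^t\kappa'(\theta)$ is nonnegative and vanishes at $T$. Fix $\epsilon\in(0,1/4)$ and put $b=\epsilon T\sqrt\delta$. For large $n$,
\[
\log Z((1+2\epsilon)T)\ge\log W(\xi+b)-\int_0^T\big(\theta\kappa'(\theta)-\kappa(\theta)\big)\,\d t-12\epsilon v.
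\]
\end{lemma}

\begin{proof}
Tilt the law of $X$ on $[0,T]$ by $\exp(\int\theta\,\d X-\int\kappa(\theta)\,\d t)$, so that its jump rates become $e^{\pm\theta}$. Then $X-\xi$ is a martingale with variance $O(T)=o(b^2)$. Also $\int\theta\,\d X$ has mean $\int\theta\kappa'(\theta)\,\d t$ and variance $O(v)$. By the inequalities of Doob and Chebyshev, with tilted probability at least $1/2$ we have $\sup|X-\xi|\le b$, and $\int\theta\,\d X$ exceeds its mean by at most $\epsilon v$. Under the original law, therefore,
\[
\log\Prob(\sup|X-\xi|\le b)\ge-\int_0^T(\theta\kappa'(\theta)-\kappa(\theta))\,\d t-2\epsilon v.
\]

Precede such a trajectory by a nonnegative one of duration $\epsilon T$ from $0$ to $\lceil2b\rceil$. Follow it by a nonnegative one of the same duration which returns to $0$. The middle part then lies above $\xi+b$, so the whole trajectory has weight at least $W(\xi+b)$ in (\ref{FK}).

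Each outer part joins $0$ to a height $h$ with $h+1\le4b$. By reflection, its probability is $\frac{h+1}t\Prob(X_t=h+1)$ with $t=\epsilon T$. The ratio $(h+1)/t$ is bounded and $\kappa(\theta)\ge\theta^2$. A constant tilt and the local limit theorem thus give
\[
\Prob(X_t=h+1)\ge C^{-1}t^{-1/2}e^{-(h+1)^2/(4t)}.
\]
Since $(4b)^2/(4t)=4\epsilon v$ and $\log T=o(v)$, each outer part has probability at least $e^{-5\epsilon v}$.
\end{proof}

\section{The range of the Plancherel tail}\label{ppSection}
We first prove theorem \ref{tailThm}(a). Take $T=2a\sqrt n$, which is the derivative of the convex function $\RP$ at $\delta$. By (\ref{Zinf}),
\[
\log Z(t)\le P(t):=4\sqrt n\,\sinh\frac t{2\sqrt n}-2t.
\]
We have $P'(T)=\delta$, and $T^2P''\le Cv$ on $[0,2T]$. So (i) holds with $P=P(T)=\sqrt n\int_{-a}^a\kappa$. Furthermore $v-P=\RP(\delta)$, and this is at least $v/2$ by convexity of $\kappa$.

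For (ii) use lemma \ref{walk} with $\theta(t)=a-t/\sqrt n$. Then $\xi=\sqrt n\,(\delta-\kappa(\theta))$, whose maximum $\sqrt n\,\delta$ is at most $r$. Cut $[0,T]$ into $l=\lceil1/\epsilon\rceil$ equal intervals. On each, apply (\ref{Wlower}) with $h$ the integer part of the minimum of $\xi$. The total variation of $\xi$ is $2\sqrt n\,\delta$, so
\[
\log W(\xi)\ge\frac1{\sqrt n}\int_0^T\xi\,\d t-\frac{2v}l-2a-l\log(1+\sqrt n\,\delta).
\]
Integration by parts shows that the first term equals $\int\theta\kappa'(\theta)\,\d t$. The last two terms are $o(v)$. Since $\int_0^T\kappa(\theta)\,\d t=P$, lemma \ref{walk} gives (ii), and (\ref{concl}) proves part (a).

Part (b) rests on the fact that $\Lambda(h)$ falls below $h$ by a fixed factor once $h$ exceeds $r$ by a fixed factor.

\begin{lemma}\label{norm}
We have $\Lambda(h)\le h$. For each $\epsilon>0$ there is $\eta\in(0,1)$, independent of $h$ and $r$, such that $\Lambda(h)\le(1-\eta)h$ whenever $h\ge(1+\epsilon)r$.
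\end{lemma}

\begin{proof}
Let $\psi=\sum_{j=0}^h w^j\psi_j$ have degree $h$. Then $\sum_m\|D_m\psi_j\|^2=(h-j)\|\psi_j\|^2$. For positive numbers $d_j$,
\[
2|\langle\psi_{j+m},D_m\psi_j\rangle|\le d_j\|\psi_{j+m}\|^2+d_j^{-1}\|D_m\psi_j\|^2.
\]
Summing over $j$ and $m\le r$ gives
\[
\Lambda(h)\le\max_{0\le j\le h}\bigg\{\frac{h-j}{d_j}+\sum_{i=(j-r)_+}^{j-1}d_i\bigg\}.
\]
The choice $d_j=1$ proves the first claim.

For the second, define $\gamma$ by $1-2\gamma=(1+\epsilon)^{-1}$, so that $r\le(1-2\gamma)h$. Take $d_j=1+\zeta\beta_j$, with $\zeta>0$ and $\beta_j=e^{2j/(\gamma h)}\in[1,e^{2/\gamma}]$. Since $\sum_{i<j}\beta_i\le\gamma h\beta_j/2$, the expression in braces is at most $h$ times
\[
1-\frac{(j-r)_+}h-\zeta\beta_j\Big(1-\frac jh-\frac\gamma2\Big)+\zeta^2\beta_j^2.
\]
If $j\le(1-\gamma)h$, this is at most $1-\zeta\gamma/2+\zeta^2e^{4/\gamma}$. Otherwise it is at most $1-\gamma+\zeta e^{2/\gamma}+\zeta^2e^{4/\gamma}$. Both bounds are less than one for small $\zeta$ depending only on $\gamma$.
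\end{proof}

Now fix $\epsilon>0$ with $\sqrt n\,\delta\ge(1+2\epsilon)r$ for large $n$, and put $r'=(1+\epsilon)r$. By lemma \ref{norm}, the inequality $\Lambda(h)\le(1-\chi)h+\chi r'$ holds for all $h$, both with $\chi=0$ and with $\chi=\eta$. Let $\chi(\theta)$ equal $\eta$ where $\kappa(\theta)<\delta-r'/\sqrt n$, and zero elsewhere. Let $\theta(t)$ decrease from $a$ to $-a$ at speed $(1-\chi(\theta))/\sqrt n$, and let $T$ be the time this takes.

By (\ref{Wupper}) and integration by parts, on the event $X_T=0$ we have
\[
\log W(X)\le\int_0^T\theta\,\d X+\frac{r'}{\sqrt n}\int_0^T\chi(\theta)\,\d t.
\]
Markov's inequality, (\ref{FK}) and (\ref{mgf}) then give
\[
R(\delta)\ge\sqrt n\int_{-a}^a\frac{\delta-\kappa-\chi r'/\sqrt n}{1-\chi}\,\d\theta
=\RP(\delta)+\frac\eta{1-\eta}\,\RP\Big(\delta-\frac{r'}{\sqrt n}\Big).
\]
Here $\delta-r'/\sqrt n\ge\gamma\delta$ with $\gamma=\epsilon/(1+2\epsilon)$. Since $\kappa(\gamma\theta)\le\gamma\kappa(\theta)$, we have $\RP(\gamma\delta)\ge\gamma^2\RP(\delta)$. This proves part (b). \qed

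\section{Variational formula for the tail}\label{varSection}
It remains to prove theorem \ref{tailThm}(c).

\paragraph{The equilibrium problem.}
Write $\mathcal E(f)=\frac12\iint k_r(\theta-\theta')\,\d f\,\d f$. The Fourier transform of $e^{-m|\theta|}$ is $2m/(m^2+z^2)$, so $\mathcal E$ is a nonnegative quadratic form on signed measures. Removing the mass outside $[-a,a]$ does not decrease the expression in (\ref{J}). On that interval the kernel is continuous and bounded below by a positive number. So a maximizing sequence has bounded mass, and by weak compactness a maximizer supported in $[-a,a]$ exists.

Testing (\ref{J}) with a point mass at zero, and using $k_r\ge e^{-2ra}k_r(0)$ on $[-2a,2a]$, gives
\begin{equation}\label{J1}
\frac{\delta^2}{r(r+1)}\le J_r(\delta)\le e^{2ra}\frac{\delta^2}{r(r+1)}.
\end{equation}
This proves the first half of (\ref{Jasy}). It also shows that $0<J_r\le J_1\le C$.

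Since $\int k_r=2r$, Young's inequality gives $\mathcal E(f)\le r\int f^2$ for a density $f$. Put $u=(\delta-\kappa)_+$. Testing with $u/(2r)$ gives
\begin{equation}\label{J2}
J_r(\delta)\ge\frac1{4r}\int u^2\ge\frac{\delta^{5/2}}{Cr}.
\end{equation}
For the reverse bound suppose $r^2\delta\to\infty$. Fix $\epsilon\in(0,1)$ and put $\tilde u=((1+\epsilon)\delta-\kappa)_+$. This function is bounded by $2\delta$ and has Lipschitz constant $O(\sqrt\delta)$. The probability density $k_r/(2r)$ has mass at most $1/(r\ell)$ outside $[-\ell,\ell]$. Choosing $1/r\ll\ell\ll\sqrt\delta$ shows that $k_r*\tilde u/(2r)=\tilde u+o(\delta)$ uniformly. For large $n$ this convolution is therefore at least $\delta-\kappa$ everywhere. Nonnegativity of $\mathcal E(f-\tilde u/(2r))$ now gives
\[
J_r(\delta)\le\mathcal E\Big(\frac{\tilde u}{2r}\Big)\le\frac1{4r}\int\tilde u^2\le\frac{(1+\epsilon)^3}{4r}\int u^2,
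\]
and (\ref{Jasy}) follows.

\paragraph{Upper bound on $Z$.}
Let $\theta$ be bounded and nonincreasing on $[0,T]$. To a pair attach the number $\Delta=m(\theta(t)-\theta(t'))\ge0$. If $X\ge Q$ and $X_T=0$, summation by parts gives
\[
\int\theta\,\d X-\sum_i\Delta_i=\int\theta\,\d(X-Q)\ge0.
\]
Bounding the indicator in (\ref{FK}) by the exponential of this quantity, and using (\ref{mgf}), we get
\begin{equation}\label{F}
\log Z(T)\le F[\theta]:=\int_0^T\kappa(\theta)\,\d t+\int e^{-\Delta}\,\d\omega=\int\kappa\,\d f+\frac1n\mathcal E(f).
\end{equation}
Here $f$ is the image of Lebesgue measure under $\theta$. Every compactly supported positive measure of mass $T$ arises in this way.

From now on let $f$ be $n$ times a maximizer in (\ref{J}). Let $T$ be its mass, and $\theta:[0,T]\to[-a,a]$ the corresponding function. Put
\[
A=\int\kappa\,\d f,\qquad B=\frac1n\mathcal E(f)=\int e^{-\Delta}\,\d\omega,\qquad P=A+B.
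\]
Optimality under multiplying $f$ by a scalar gives $v=A+2B$. Hence $nJ_r(\delta)=v-P=B$. By (\ref{J}), the function $nJ_r$ is convex and has subgradient $T$ at $\delta$. Applying (\ref{F}) to $(1+\eta)f$ gives
\[
\log Z((1+\eta)T)\le P+\eta v+\eta^2B,
\]
which is condition (i) of lemma \ref{taub}.

\paragraph{Consequences of optimality.}
The function $\theta$ minimizes $F$ among bounded nonincreasing functions on $[0,T]$. Let $\mathbf P$ be the law of a Poisson process of pairs with intensity $e^{-\Delta}\omega$, and let $\mathbf E$ be its expectation. Put $U=\sum_i\Delta_i$ and $\xi(t)=\int_0^t\kappa'(\theta)$. We may perturb $\theta$ by adding a constant, by adding a positive multiple of $\mathbf 1_{[0,t]}$, or by multiplying it by a number near one. The three first order conditions are
\begin{equation}\label{KKT}
\xi(T)=0,\qquad \xi(t)\ge\mathbf EQ(t)\ge0,\qquad \mathbf EU=\int_0^T\theta\kappa'(\theta)\,\d t.
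\end{equation}

The Fourier transform of $e^{-m|\theta|/2}$ is at most twice that of $e^{-m|\theta|}$, so $\int e^{-\Delta/2}\,\d\omega\le2B$. Since $\Delta\le e^{\Delta/2}$ and $\Delta^2\le3e^{\Delta/2}$, it follows that
\begin{equation}\label{U}
\mathbf EU\le2B,\qquad \int\Delta^2e^{-\Delta}\,\d\omega\le6B.
\end{equation}
Now $\theta\kappa'(\theta)\ge2\kappa(\theta)$, so (\ref{KKT}) and (\ref{U}) give $A\le B$. Thus $2B\le v\le3B$.

Under the hypotheses of part (c) we have $v\gg\log n$. Also $v=O(n)$ and eventually $\delta\ge n^{-1/2}$, so $T=O(n^{3/2})$. Lemma \ref{walk} therefore applies. Finally, by (\ref{J2}),
\[
K:=\frac{T\sqrt\delta}r=\frac v{r\sqrt\delta}\ge\frac{n\delta^2}{Cr^2}\longrightarrow\infty.
\]
In this notation $b=\epsilon Kr$ and $\xi\le CKr$.

\paragraph{Lower bound on $Z$.}
By the definition of a Poisson process,
\begin{equation}\label{tilt}
W(\xi+b)=e^B\,\mathbf E\left[e^U;\,Q\le\xi+b\right].
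\end{equation}
The expected number of endpoints $t_i,t_i'$ is $2B$, and their intensity has no atoms. Cut $[0,T]$ into at most $1+4B/(\epsilon K)=o(v)$ closed intervals, each containing at most $\epsilon K/2$ endpoints in expectation.

For such an interval $I$, let $Q_I$ be the sum of $m_i$ over the pairs for which $[t_i,t_i')$ meets $I$. A pair which meets $I$ but misses a point $t\in I$ has an endpoint in $I$. Hence for $t\in I$, by (\ref{KKT}),
\[
Q(t)\le Q_I,\qquad \mathbf EQ_I\le\xi(t)+b/2.
\]
The variance of $Q_I$ is at most $r\,\mathbf EQ_I=O(Kr^2)=o(b^2)$. So each event $\{Q_I\le\mathbf EQ_I+b/2\}$ has probability at least $1/2$ for large $n$. These events are preserved by deleting pairs. By the Harris inequality for Poisson processes \cite[Theorem 20.4]{LP}, the probability of their intersection is at least the product of their probabilities. Consequently
\[
\mathbf P(Q\le\xi+b)\ge e^{-o(v)}.
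\]

On the other hand, $\Delta\ge0$ and (\ref{U}) give $\mathbf Ee^{-z(U-\mathbf EU)}\le e^{3Bz^2}$ for $z>0$. Thus
\[
\mathbf P(U\le\mathbf EU-\epsilon v)\le e^{-\epsilon^2v^2/(12B)}\le e^{-\epsilon^2v/6},
\]
which is negligible in comparison. From (\ref{tilt}) and (\ref{KKT}) we conclude that
\[
\log W(\xi+b)\ge B+\int_0^T\theta\kappa'(\theta)\,\d t-\epsilon v-o(v).
\]
Lemma \ref{walk} now gives $\log Z((1+2\epsilon)T)\ge A+B-14\epsilon v$ for large $n$. This is condition (ii), and (\ref{concl}) completes the proof of theorem \ref{tailThm}. \qed

\medskip
The case $r=1$ provides an independent check of (\ref{J}). Put $s=2+\delta$, and let $f$ have density $s/2$ on $|\theta|\le\log(s/2)$. Then $k_1*f\ge s-2\cosh\theta$, with equality on this interval, so $f$ is a maximizer. It gives $J_1(\delta)=y\log y-y+1$ with $y=s^2/4$. This is the rate at which a Poisson$(n)$ variable $N$ exceeds $ns^2/4$. That is the rate predicted by section \ref{starSection}, since the largest zero of $H_{N+1}$ is asymptotic to $2\sqrt N$.

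\end{document}
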